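\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\eins}{\boldsymbol{1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\OO}{\mathfrak{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\osc}{\mathrm{osc}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\bf The Minimax Rate of Robust Density Estimation under an Arbitrary Outlier Model}
\author{Claude}
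\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The harm that outliers do to density estimation depends on their arrangement as well as on their number. We determine the minimax $L_\infty$-rate over H\"older classes, up to a factor $\log^4 n$, for every \textit{outlier model}, meaning every downward closed family of outlier counts on a grid of about $n$ cells. The model need not be convex or translation invariant. The outliers may be chosen after seeing the inliers and may outnumber them. The rate is the \textit{forgery level} of the model: the height of the largest bump that a random member can imitate for each single linear statistic. For the upper bound, we construct a \textit{minimum of weighted histograms} that attains the forgery levels of all models in a given list at once. For the lower bound, we prove that an adversary who can deceive each linear statistic separately can deceive every estimator. As applications, we find the rate under the outlier proportion exponent of Wen, Betken and Huang, and under a nonconvex model whose rate has three regimes.

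\medskip
\noindent{\bf Keywords:} density estimation; robust statistics; structured outliers; minimax rates; strong data processing
\end{abstract}

\section{Introduction}

Densities are fitted to contaminated samples in anomaly detection \citep{kim2012,humbert2022} and in the estimation of null distributions for multiple testing \citep{liu2019}. In such problems the outliers often have structure. They may be spread thinly, form clusters, or share a few erroneous coordinate values.

Most of the theory constrains only the proportion of outliers. Under this constraint, \citet{chen2016} and \citet{liu2025} treat general classes of densities, and \citet{liu2019}, \citet{uppal2020} and \citet{zhang2023} find minimax rates over smoothness classes. Further structure has been studied one model at a time. The last three papers also consider smooth or bounded contamination, \citet{vandermeulen2014} consider nearly uniform contamination, and \citet{saha2025} consider atoms.

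Our starting point is the median-of-forests estimator of \citet{wen2025}. These authors observe that a partition-based estimate at a point is affected only by the outliers near that point. They introduce an exponent $\beta$ that limits how strongly outliers may concentrate, and they prove an $L_\infty$-bound depending on $\beta$. They give no lower bound. Their work raises a more general question: \textit{given any restriction on the arrangement of the outliers, how well can the density be estimated?}

The usual tools do not answer this. The lower bound of \citet{chen2018} uses two contaminated distributions that coincide. We shall see that outliers can do polynomially more harm than such pairs reveal. The theory of \citet{donoho1991} needs convexity, which fails for restrictions such as ``the outliers lie in a few unknown slabs''.

We answer the question by a criterion that involves only linear statistics. A model \textit{forges} a cube of side $h$ if it supports a random vector of outlier masses that equals a flat bump of height $h^\alpha$ plus subgaussian noise, where $\alpha$ is the smoothness. The \textit{forgery level} is the largest such height. The paper makes three contributions.

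\textit{(i)} If a cube cannot be forged, convex duality yields a family of weighted histograms whose minimum is accurate on that cube. This gives one estimator that attains, up to a constant, the forgery level of every model in a list of up to $n$ models.

\textit{(ii)} No estimator improves on the forgery level by more than a factor of order $\log^4n$. This is the main step. We show that, by withholding some of its outliers, the adversary can erase every nonlinear trace of a forgery.

\textit{(iii)} We compute the forgery level in two examples. Under the exponent $\beta$, we improve both exponents in the bound of \citet{wen2025} and show that ours are optimal. The second example has unlimited outliers and an intermediate regime caused by sampling noise.

To our knowledge, no earlier result determines the rate for a general outlier model. The usefulness of the one-sided nature of contamination was shown by \citet{carpentier2021} in a location model. The idea behind \textit{(ii)}, that a subgaussian vector can be hidden in noise, is related to the theorem of \citet{hua2026} that a suitably scaled subgaussian vector is a sum of three standard Gaussian vectors. Two do not suffice there, whereas a testing problem offers only two copies of the noise. Our proof does not use their theorem. It relies on the nonnegativity of outliers and on a decomposition of measures in the spirit of \citet{austin2018} and \citet{eldan2018}.

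\subsection{Notations}

Let $\mu$ be Lebesgue measure on $\mathcal X=[0,1)^d$. Given $n$, let $M$ be the power of $2^d$ with $n\le M<2^dn$, and divide $\mathcal X$ into $M$ equal dyadic \textit{cells}. A \textit{cube} is a dyadic cube that is a union of cells, so there are at most $2M$ cubes. A cube $B$ has side $h_B$, and $J_B$ indexes its $Mh_B^d$ cells. We identify $w\in\mathbb R^{J_B}$ with a step function vanishing outside $B$, while $\langle\cdot,\cdot\rangle$, $\|w\|_1$ and $\|w\|_2$ always refer to vectors. Vector inequalities and positive parts are taken coordinatewise, and $\eins$ is the all-ones vector. We write $[m]=\{1,\dots,m\}$ and $\osc_B\,\phi=\sup_B\phi-\inf_B\phi$.

The symbols $H$, $\KL$, $I$ and $\TV$ denote entropy, relative entropy, mutual information and total variation distance. We use the Donsker--Varadhan inequality $\E_{\nu'}F\le\KL(\nu'\|\nu)+\log\E_\nu e^F$ and the standard inequalities of Pinsker, Hoeffding, McDiarmid and Efron--Stein \citep{boucheron2013}. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $d$ and on the parameters $\alpha,L$ below. We assume that $n$ exceeds such a constant.

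\section{Methodology}\label{sec:method}

As in \citet{lecue2020} and \citet{wen2025}, the data set $D$ is an unlabeled union of inliers and outliers. The inliers $X_1,\dots,X_N$ are i.i.d.\ with density $f$. Their number $N\in[n/2,n]$ is unknown, and $n$ is known. This includes the case of $n$ observations of which at most half are outliers, but we do not limit the number of outliers.

\begin{assumption}[\textbf{H\"older Smoothness}]\label{ass:holder}
Fix $\alpha>0$ and $L\ge2$. The density $f$ belongs to the class $\mathcal F$ of densities on $\mathcal X$ with $\|f\|_{C^\alpha}\le L$. Here $\|f\|_{C^\alpha}$ is the largest of the supremum norms of the derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ and the H\"older constants, with exponent $\alpha+1-\lceil\alpha\rceil$, of those of order $\lceil\alpha\rceil-1$.
\end{assumption}

We write $\delta_B:=h_B^\alpha$, and $\varepsilon_n:=(\log n/n)^{\alpha/(2\alpha+d)}$ for the minimax rate without outliers.

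\subsection{Outlier Models and Forgeries}

The \textit{profile} of a finite collection of points is the vector of its counts in the $M$ cells.

\begin{definition}[\textbf{Outlier Model}]
An \textit{outlier model} is a nonempty set $\OO\subset\mathbb N_0^M$ that contains, with each $o$, every $o'\in\mathbb N_0^M$ with $o'\le o$. An \textit{$\OO$-adversary} is a possibly randomized rule that inspects the inliers and adds points whose profile lies in $\OO$. The minimax risk is
\[
R_n(\OO):=\inf_{\widehat f}\,\sup\,\E\|\widehat f-f\|_\infty ,
\]
with the supremum over $f\in\mathcal F$, $N\in[n/2,n]$ and all $\OO$-adversaries.
\end{definition}

Any family of outlier sets generates a model once we allow outliers to be omitted or moved within their cells. Such a move has length $O(n^{-1/d})$, the typical spacing of the inliers. Estimators may use the exact positions of all points.

\begin{definition}[\textbf{Forgery Level}]
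Let $B$ be a cube. A vector $q\in\mathbb R^{J_B}$ is \textit{admissible} if $0\le q\le o$ on $J_B$ for some $o\in\OO$. A \textit{forgery} of $B$ is a random vector $q$ with finitely many values, all admissible, such that
\begin{equation}\label{eq:forgery}
\E\exp\langle w,q-\delta_B\eins\rangle\le n\exp\bigl(\|w\|_2^2\bigr)\qquad\text{for all }w\in[-1,1]^{J_B}.
\end{equation}
If a forgery exists, we say that $\OO$ \textit{forges} $B$. The \textit{forgery level} of $\OO$ is
\[
\omega_n(\OO):=\max\{\delta_B:\OO\text{ forges }B\}.
\]
\end{definition}

A count of the inliers with weights $w$ has sampling noise of order $\|w\|_2$. Thus \eqref{eq:forgery} says that each fixed weighted count confuses $q$ with a flat bump of height $\delta_B$. The definition involves only the outliers inside $B$, and it refers to no sample and no estimator. The zero vector is a forgery whenever $\delta_B^2|J_B|\le4\log n$, so we always have $\omega_n(\OO)\gtrsim\varepsilon_n$.

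\subsection{The Minimum of Weighted Histograms}\label{sec:mwh}

\begin{lemma}\label{lem:dual}
If $\OO$ does not forge $B$, there is a probability measure $\pi$ on $[-1,1]^{J_B}$ such that every admissible $q$ satisfies
\[
\Phi(q):=\log\int\exp\bigl(\langle w,\delta_B\eins-q\rangle-\|w\|_2^2\bigr)\,\pi(dw)\ge\log n .
\]
\end{lemma}

Fix such a $\pi$. For $o\in\OO$, let $q_o$ minimize the convex function $\Phi$ over $0\le q\le o$. Define a probability measure $\rho_o$ and a nonnegative weight $u_o$ by
\begin{equation}\label{eq:weights}
\rho_o(dw)\propto e^{\langle w,\delta_B\eins-q_o\rangle-\|w\|_2^2}\,\pi(dw),\qquad
\bar w_o:=\int w\,\rho_o(dw),\qquad u_o:=(\bar w_o)_+ .
\end{equation}
Lemma \ref{lem:outlier} will show that $u_o\ne0$ and that $u_o$ gives little weight to $o$.

Now let $\mathcal L$ be a list of models. Let $\mathcal U_B$ collect the weights \eqref{eq:weights} of all models in $\mathcal L$ that do not forge $B$. For $u\in\mathcal U_B$ and a function $g$, put
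\[
\widehat\Lambda_u:=\frac{\sum_{x\in D}u(x)}{n\int u\,d\mu},\qquad
\Lambda_u(g):=\frac{\int ug\,d\mu}{\int u\,d\mu},\qquad
\Delta_B(g):=\inf_{u\in\mathcal U_B}\bigl(\widehat\Lambda_u-\Lambda_u(g)\bigr),
\]
with $\inf\emptyset=\infty$. The weighted histogram $\widehat\Lambda_u$ estimates $\Lambda_u(g^*)$, where $g^*:=(N/n)f$. Outliers can only increase it, so the infimum selects a weight that avoids them. The function $g^*$ belongs to $\mathcal G:=\{tf':t\in[1/2,1],\,f'\in\mathcal F\}$. Algorithm \ref{alg:mwh} fits a member of $\mathcal G$ and chooses the scale in the manner of \citet{lepski1991}. We set $C_0:=9\cdot2^d\sqrt L$. Since $\mathcal G$ is compact in $L_\infty$ and each finite $\Delta_B$ is Lipschitz, the fit can be chosen measurably.

\begin{algorithm}[h]
\caption{Minimum of Weighted Histograms (MWH)}\label{alg:mwh}
\begin{algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
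\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE Data $D$; parameters $n,\alpha,L$; a list $\mathcal L$ of outlier models.
\STATE Form the set $\mathcal U_B$ for each cube $B$ by \eqref{eq:weights}.
\STATE Find the smallest cube side $h$ for which some $g\in\mathcal G$ satisfies $|\Delta_B(g)|\le C_0\delta_B$ on all cubes with $h_B\ge h$.
\STATE Let $\widehat g$ be such a function, or $\widehat g:=1$ if there is no such $h$.
\ENSURE The density $\widehat f:=\widehat g/\int\widehat g\,d\mu$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:results}

Assumption \ref{ass:holder} is in force throughout. The constants in the two theorems do not depend on the outlier models.

\begin{theorem}[\textbf{Adaptive Upper Bound}]\label{thm:upper}
Let $\mathcal L$ contain at most $n$ models, and let $\widehat f$ be the MWH estimator. With probability at least $1-1/n$ over the inliers, the bound
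\[
\|\widehat f-f\|_\infty\le C\,\omega_n(\OO)
\]
holds simultaneously for all $\OO\in\mathcal L$ and all outlier sets with profile in $\OO$.
\end{theorem}

\begin{theorem}[\textbf{Minimax Rate}]\label{thm:main}
Every outlier model $\OO$ satisfies
\[
\frac{c\,\omega_n(\OO)}{\log^4n}\le R_n(\OO)\le C\,\omega_n(\OO).
\]
\end{theorem}

The same model appears on both sides, so the forgery level determines the polynomial order of the minimax risk. By Theorem \ref{thm:upper}, this order is attained without knowing which model of the list is correct. The criterion also covers adversaries that remove data.

\begin{corollary}[\textbf{Additions and Deletions}]\label{cor:delete}
Suppose that the adversary may also delete inliers, and that the added and deleted points together have a profile in $\OO$. Then the minimax risk satisfies the bounds of Theorem \ref{thm:main} with $\omega_n(\OO+\OO)$ in place of $\omega_n(\OO)$.
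\end{corollary}

Two simple facts help in computing forgery levels. First, take $w=-\delta_B\eins/2$ in \eqref{eq:forgery} and apply Jensen's inequality. Every forgery $q$ of $B$ then satisfies
\begin{equation}\label{eq:mass}
\E\|q\|_1\ge\delta_B|J_B|/4\qquad\text{if }\delta_B^2|J_B|\ge8\log n .
\end{equation}
The remaining cubes have $\delta_B\lesssim\varepsilon_n$. Second, divide the coordinates into groups and assign a number in $[0,1]$ to each group. Independently in each group, place this number at a uniformly chosen coordinate, with zeros elsewhere. By Hoeffding's lemma, the resulting vector $q$ satisfies
\begin{equation}\label{eq:strat}
\E\exp\langle w,q-\E q\rangle\le\exp\bigl(\|w\|_2^2/2\bigr).
\end{equation}

\begin{example}[Outlier Proportion Exponent]
Fix $\beta\in[0,1]$, $k\le n$ and a constant $c_U\ge1$. Let $\OO$ consist of the profiles with at most $c_U(k\mu(B)^\beta\vee\log n)$ points in every cube $B$. This is the condition of \citet{wen2025} for $k$ outliers, imposed on cubes only. With constants that may depend on $c_U$,
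\begin{equation}\label{eq:beta}
\omega_n(\OO)\asymp\varepsilon_n\vee(k/n)^{\alpha/(\alpha+(1-\beta)d)} .
\end{equation}
The upper bound follows from \eqref{eq:mass}. For the lower bound, take a cube with $4^dnh_B^{\alpha+(1-\beta)d}\le k$, and let $G$ be the power of $2^d$ with $G\le1/\delta_B<2^dG$. If $|J_B|<G$, the zero vector is a forgery. Otherwise divide $B$ into subcubes of $G$ cells, and put mass $G\delta_B\le1$ in a random cell of each. Any cube $B'\subset B$ contains at most $1\vee4^dn\delta_B\mu(B')\le1\vee k\mu(B')^\beta$ chosen cells. Hence the vector is admissible, and it is a forgery by \eqref{eq:strat}.

For $\alpha\le1$ and $k\le n/2$, the bound of \citet{wen2025} is, up to logarithms,
\[
n^{-\alpha'/(2\alpha'+d)}+(k/n)^{\alpha'/(2(1+\beta)\alpha'+(1-\beta)d)},\qquad\alpha'=(1-2^{-\alpha})/\log2<\alpha .
\]
Both exponents in \eqref{eq:beta} are strictly larger. Up to logarithms, the clean rate survives exactly when $k\lesssim n^{(\alpha+\beta d)/(2\alpha+d)}$. A list with dyadic values of $k$ and with $\beta$ on a grid of step $1/\log M$ makes MWH adaptive to both parameters. At $\beta=0$ we recover the known exponent $\alpha/(\alpha+d)$ for Huber's model \citep{liu2019}.
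\end{example}

\begin{example}[Stuck Coordinates]
Index the cells by $[m]^d$, where $m=M^{1/d}$. Fix $r\in[d]$ and a power of two $k\le m$. Let $\OO$ consist of all profiles supported in some set $S_1\times\dots\times S_r\times[m]^{d-r}$ with all $|S_i|\le k$. The outliers are unlimited in number, but each of their first $r$ coordinates is stuck near one of $k$ unknown values. Up to a factor of order $\log n$, the forgery level is
\begin{equation}\label{eq:stuck}
\varepsilon_n\ \vee\ \bigl(k^{r+1}n^{-1-r/d}\bigr)^{\alpha/(2\alpha+d+r)}\ \vee\ \bigl(kn^{-1/d}\bigr)^{\alpha}.
\end{equation}
Let $B$ have $t=mh_B$ cells per side. If $t\le k$, then $\delta_B\eins$ is a forgery. If $t>k$, split each of the first $r$ axes of $B$ into $k$ equal blocks, and let $S_i$ contain an independent uniform element of each block. Put $q=\delta_B(t/k)^r$ on the resulting product set in $B$, so that $\E q=\delta_B\eins$. Changing one choice changes $\langle w,q\rangle$ by at most $2\delta_B(t/k)^r(k^{r-1}t^{d-r})^{1/2}$ times the Euclidean norm of $w$ on the slab of that block. The squares of these bounds sum to $4r\delta_B^2t^{d+r}k^{-r-1}\|w\|_2^2$. By McDiarmid's bound on the moment generating function, $q$ is a forgery if $r\delta_B^2t^{d+r}\le2k^{r+1}$. This proves the lower bound.

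Conversely, let $q$ be any forgery of a cube with $t\ge8k$, and put $V=k^rt^{d-r}$. The support of $q$ lies in one of at most $(m+1)^{rk}$ sets $S$ of $V$ cells. Apply \eqref{eq:forgery} to $w=\sqrt{k/V}\,\eins_S$, sum over $S$, and use Jensen's inequality. This gives $\E\|q\|_1\le\delta_BV+C\sqrt{kV}\log n$. Since $V\le t^d/8$, \eqref{eq:mass} shows that $\delta_B\lesssim\varepsilon_n$ or $\delta_B^2t^{d+r}\lesssim k^{r+1}\log^2n$, as required.

For $d=2$ and $r=\alpha=1$, the rate is $n^{-1/4}\vee k^{2/5}n^{-3/10}\vee kn^{-1/2}$ up to logarithms. The last term is the height of a smooth bump that the outliers can supply exactly. The middle term dominates for $n^{1/8}\ll k\ll n^{1/3}$. In this range the outliers imitate a bump while occupying a vanishing fraction of its support.
\end{example}

\section{Error Analysis}

Section \ref{sec:upper} proves Theorem \ref{thm:upper}, and Section \ref{sec:lower} proves Theorem \ref{thm:main} and Corollary \ref{cor:delete}. All lemmas are proved in the appendix.

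\subsection{Error Analysis for MWH}\label{sec:upper}

Let $o^*$ be the profile of the outliers and put $\zeta(u):=\sum_{i=1}^N(u(X_i)-\E u(X_i))$. Then
\begin{equation}\label{eq:decomp}
\widehat\Lambda_u-\Lambda_u(g^*)=\frac Mn\cdot\frac{\langle u,o^*\rangle+\zeta(u)}{\|u\|_1}.
\end{equation}
We bound the outlier error $\langle u,o^*\rangle$, the sample error $\zeta(u)$, and the error of approximating point values by averages. In the first two lemmas, $\OO$ does not forge $B$, and
\[
\pen(o):=\int\|w\|_2^2\,\rho_o(dw)+\KL(\rho_o\|\pi).
\]

\begin{lemma}[\textbf{Outlier Error}]\label{lem:outlier}
Every $o\in\OO$ satisfies $\langle u_o,o\rangle+\pen(o)+\log n\le\delta_B\|u_o\|_1$.
\end{lemma}

\begin{lemma}[\textbf{Sample Error}]\label{lem:sample}
Let $\tau>0$. With probability at least $1-2e^{-\tau}$, we have $|\zeta(u_o)|\le2\sqrt L\,(\pen(o)+\tau)$ for all $o\in\OO$.
\end{lemma}

\begin{lemma}[\textbf{Approximation Error}]\label{lem:approx}
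If $\|\phi\|_{C^\alpha}\le2L$, then $\osc_B\,\phi\le\frac12\|\phi\|_\infty+C\delta_B$ for every cube $B$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Lemma \ref{lem:sample} with $\tau=4\log n$ to each of the at most $2nM$ pairs of a model and a cube that it does not forge. By Lemma \ref{lem:outlier}, with probability at least $1-1/n$ we have $|\zeta(u)|\le8\sqrt L\,\delta_B\|u\|_1$ for all $B$ and all $u\in\mathcal U_B$. We work on this event, which depends only on the inliers.

Let $o^*\in\OO\in\mathcal L$. If $\omega_n(\OO)=1$, the claim holds because $\widehat f\in\mathcal F$. Otherwise let $h$ be twice the largest side of a cube forged by $\OO$, and consider a cube with $h_B\ge h$. Since $\langle u,o^*\rangle\ge0$ for every $u$, \eqref{eq:decomp} gives $\Delta_B(g^*)\ge-C_0\delta_B$. Taking $u=u_{o^*}$ and using Lemma \ref{lem:outlier} gives $\Delta_B(g^*)\le C_0\delta_B$. Hence the scale selected by Algorithm \ref{alg:mwh} is at most $h$, and $|\Delta_B(\widehat g)|\le C_0\delta_B$ as well.

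Put $\phi=\widehat g-g^*$. The weights are nonnegative, so $\Delta_B(g^*)-\Delta_B(\widehat g)$ lies between $\inf_B\phi$ and $\sup_B\phi$. On every cube of side $h$ we therefore have $\sup_B|\phi|\le2C_0h^\alpha+\osc_B\,\phi$. Lemma \ref{lem:approx} yields $\|\phi\|_\infty\lesssim h^\alpha\lesssim\omega_n(\OO)$. Finally, $\widehat f-f=(\phi-f\int\phi\,d\mu)/\int\widehat g\,d\mu$, so $\|\widehat f-f\|_\infty\le2(1+L)\|\phi\|_\infty$.
\end{proof}

\subsection{Error Analysis for Arbitrary Estimators}\label{sec:lower}

Condition \eqref{eq:forgery} does not prevent a nonlinear statistic from detecting the outliers, for instance through their correlations. We first remove this obstacle for coin flips, and then pass to samples.

\subsubsection{Forging Biased Coins}\label{sec:coins}

Fix $\ell\ge8$ and an integer $p\le e^\ell$, and set
\[
\gamma:=\ell^{-3/2}/100,\qquad\kappa:=72\gamma^2,\qquad\eta:=1/(4\ell).
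\]
For $b\in[0,1/4]^p$, let $\mathrm Q_b$ be the product law on $\{0,1\}^p$ with means $1/2+b_i$. Bounding relative entropy by the $\chi^2$-divergence in each coordinate gives
\begin{equation}\label{eq:kl}
\KL(\mathrm Q_b\|\mathrm Q_{b'})\le6\|b-b'\|_2^2 .
\end{equation}
In this section, $a$ is a random vector in $[0,1]^p$ with finitely many values. For $0<s\le1/4$, let $\mathcal S(sa)$ be the set of laws of those $Z\in\{0,1\}^p$ that can be coupled with $a$ so that
\begin{equation}\label{eq:sv}
\tfrac12\le\P(Z_i=1\mid a,Z_{<i})\le\tfrac12+sa_i\qquad\text{for all }i\in[p].
\end{equation}
These are mixtures of one-sided versions of the sources of \citet{santha1986}. For deterministic $a$, the constraints are linear in the law of $Z$, so $\mathcal S(sa)$ is convex.

If $a$ has law $\nu$, write $\mathrm P_\nu:=\E\,\mathrm Q_{\gamma a}$. We call $\nu$ \textit{stable} if it satisfies the strong data processing inequality
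\begin{equation}\label{eq:stable}
\KL(\mathrm P_{\nu'}\|\mathrm P_\nu)\le\kappa\,\KL(\nu'\|\nu)\qquad\text{for all }\nu'\ll\nu .
\end{equation}
Every law splits into stable pieces at a limited cost in information.

\begin{lemma}\label{lem:split}
There is a random variable $T$ with finitely many values such that every conditional law of $a$ given $T$ is stable and $I(T;a)\le\frac1{12}\E\|a-\theta\eins\|_2^2$ for all $\theta\in[0,1]$.
\end{lemma}

Under a stable law, a noisy observation almost never lowers the expectation of a coordinate by more than a small relative amount. This is where $a\ge0$ is essential.

\begin{lemma}\label{lem:posterior}
Let the law of $a$ be stable, and let $Z$ have conditional law $\mathrm Q_{\gamma^2a}$ given $a$. Then, for every $i\in[p]$,
\[
\E\bigl((1-\eta)\E a_i-\E[a_i\mid Z]\bigr)_+\le e^{-2\ell}.
\]
\end{lemma}

As a result, a stable vector can produce nearly every law that its mean can produce.

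\begin{lemma}\label{lem:simulate}
Let the law of $a$ be stable and let $0<s\le\gamma^2$. Every law in $\mathcal S((1-\eta)s\,\E a)$ is within total variation distance $e^{-\ell}$ of a law in $\mathcal S(sa)$.
\end{lemma}

We now replace $a$ repeatedly by the mean of its stable piece. For a subgaussian vector, this reaches an almost constant vector after about $\ell$ steps.

\begin{proposition}[\textbf{Coin Forgery}]\label{prop:coins}
Let $\theta\in(0,1]$ and suppose that
\begin{equation}\label{eq:subg}
\E\exp\langle w,a-\theta\eins\rangle\le\exp\bigl(\ell+\|w\|_2^2\bigr)\qquad\text{for all }w\in[-1,1]^p .
\end{equation}
For every $b\in[0,\gamma^2\theta/2]^p$ there is a coupling of $a$, $\xi\sim\mathrm Q_0$ and $\xi'\sim\mathrm Q_b$ such that, with probability at least $0.99$, we have $\xi\le\xi'$ and $\xi_i=\xi'_i$ whenever $a_i=0$.
\end{proposition}

\begin{proof}
Put $a^0=a$. Given $a^j$, take $T$ from Lemma \ref{lem:split} and put $a^{j+1}=\E[a^j\mid T]$. By Jensen's inequality, every $a^j$ satisfies \eqref{eq:subg}. Let $\nu$ be the law of $a^j$, let $\nu_t$ be its law given $T=t$, and let $m_t$ be the mean of $\nu_t$. The Donsker--Varadhan inequality and \eqref{eq:subg} with $w=(m_t-\theta\eins)/2$ give $\frac14\|m_t-\theta\eins\|_2^2\le\KL(\nu_t\|\nu)+\ell$. Averaging over $t$, we obtain
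\[
\E\|a^{j+1}-\theta\eins\|_2^2\le4I(T;a^j)+4\ell\le\tfrac13\E\|a^j-\theta\eins\|_2^2+4\ell .
\]
For $K=\lceil\ell\rceil$ it follows that $\E\|a^K-\theta\eins\|_2^2\le3^{-K}p+6\ell\le7\ell$.

Put $s_j=(1-\eta)^j\gamma^2$, so that $s_K\ge\gamma^2/2$. The vector $\tilde b$ with $\tilde b_i=b_ia^K_i/\theta$ satisfies $0\le\tilde b\le s_Ka^K$. Hence $\E\,\mathrm Q_{\tilde b}\in\mathcal S(s_Ka^K)$. By \eqref{eq:kl}, convexity and Pinsker's inequality,
\[
\TV(\E\,\mathrm Q_{\tilde b},\mathrm Q_b)\le\bigl(3(\gamma^2/2)^2\cdot7\ell\bigr)^{1/2}\le0.001 .
\]

Next, any law in $\mathcal S(s_{j+1}a^{j+1})$ is a mixture over $t$ of laws in $\mathcal S((1-\eta)s_jm_t)$. Apply Lemma \ref{lem:simulate} under each $\nu_t$ and mix the results. This changes the law by at most $e^{-\ell}$ in total variation. The new law satisfies \eqref{eq:sv} for $s_ja^j$ with $T$ added to the conditioning, and therefore also without $T$. So it lies in $\mathcal S(s_ja^j)$. After $K$ such steps we obtain a law in $\mathcal S(\gamma^2a)$ within distance $0.001+Ke^{-\ell}\le0.01$ of $\mathrm Q_b$.

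Generate $Z$ with this law from independent uniform variables $U_i$, independent of $a$, by setting $Z_i=1$ when $U_i$ is at most the conditional probability in \eqref{eq:sv}. Set $\xi_i=1$ when $U_i\le1/2$. Then $\xi\le Z$, with equality wherever $a_i=0$. Finally, couple $\xi'\sim\mathrm Q_b$ with $Z$ so that $\P(\xi'\ne Z)\le0.01$.
\end{proof}

\subsubsection{Forging a Sample}\label{sec:pool}

We draw the inliers from a larger pool of points by coin flips. The next lemma transfers a forgery to the pool.

\begin{lemma}\label{lem:pool}
Let $\ell=3\log n$ and let $\OO$ forge $B$. Let $W\subset B$ have at most $\ell$ points in each cell. There is a random vector $a\in[0,1]^W$ with finitely many values that satisfies \eqref{eq:subg} with $\theta=\delta_B/(2\ell)$, and whose support always has its profile in $\OO$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound follows from Theorem \ref{thm:upper} with $\mathcal L=\{\OO\}$, because the error never exceeds $L$ and $1/n\lesssim\omega_n(\OO)$.

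For the lower bound, let $\OO$ forge a cube $B$ with $\delta_B=\omega_n(\OO)$, and let $x_B$ be its lowest corner. Fix a smooth function $\psi\ge0$ with maximum $1$ and support in $(0,1)^d$. With $\ell=3\log n$, put
\[
\tau:=\frac{\gamma^2\delta_B}{4\ell}\asymp\frac{\omega_n(\OO)}{\log^4n},\quad
b(x):=\tau\psi\Bigl(\frac{x-x_B}{h_B}\Bigr),\quad
f_0:=1,\quad f_1:=\frac{1+2b}{1+2\int b\,d\mu}.
\]
Since $\|b\|_{C^\alpha}\le(\tau/\delta_B)\|\psi\|_{C^\alpha}$, both densities lie in $\mathcal F$ for large $n$. Moreover, $\|f_1-f_0\|_\infty\ge\frac12\osc_{\mathcal X}f_1\ge\tau/2$.

Let $\Pi$ be a Poisson process on $\mathcal X$ with intensity $3n/2$. Each cell count has mean at most $3/2$, so it exceeds $\ell$ with probability $O(n^{-3})$. With probability $1-o(1)$, no count exceeds $\ell$, and then $|\Pi|\le\ell M\le e^\ell$. On this event, apply Lemma \ref{lem:pool} and Proposition \ref{prop:coins} to $W=\Pi\cap B$, with biases $b(x)\le\tau=\gamma^2\theta/2$. Off this event, use any coupling of coins $\xi,\xi'$ with the same marginal laws. These couplings live on finite sets and can be chosen measurably in $\Pi$. Give each point outside $B$ one further fair coin $\xi_x=\xi'_x$.

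Let $\Pi_0=\{x\in\Pi:\xi_x=1\}$ and $\Pi_1=\{x\in\Pi:\xi'_x=1\}$. Each is an independent thinning of $\Pi$. They are therefore Poisson processes with intensities $3n/4$ and $(3n/4)(1+2b)$, and given its size, $\Pi_i$ is an i.i.d.\ sample from $f_i$. Let $E$ be the event that both sizes lie in $[n/2,n]$, that $\Pi_0\subset\Pi_1$, and that $\Pi_1\setminus\Pi_0$ has its profile in $\OO$. As $\OO$ is downward closed, $\P(E)\ge0.9$ for large $n$.

Under $f_1$, let the adversary add nothing. Under $f_0$, let it draw $\Pi_1$ from its conditional law given the inliers $\Pi_0$, and add $\Pi_1\setminus\Pi_0$ if $E$ occurs. On $E$ the two data sets coincide. If an estimator $\widehat f$ has maximal risk $R$, conditioning on the sample sizes gives
\[
2R\ge\E\bigl[\eins_E\bigl(\|\widehat f(\Pi_1)-f_0\|_\infty+\|\widehat f(\Pi_1)-f_1\|_\infty\bigr)\bigr]\ge0.9\,\tau/2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:delete}]
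The set $\OO+\OO$ is again a model. Apply the preceding construction to it, and on $E$ split $\Pi_1\setminus\Pi_0$ into two sets with profiles in $\OO$. Adding the first to $\Pi_0$ and deleting the second from $\Pi_1$ produces the same data. This proves the lower bound.

For the upper bound, we may assume $\omega_n(\OO+\OO)<1$. Let $h$ be twice the largest side forged by $\OO+\OO$, and use the weights of this model. Choose $\widehat g\in\mathcal G$ and $\widehat o\in\OO$ such that $|\widehat\Lambda_u-\Lambda_u(\widehat g)|\le C_0h^\alpha$ for all cubes of side $h$ and all $u=u_{\widehat o+o}$ with $o\in\OO$. Take $\widehat g=1$ if this is impossible. Let $o^*$ be the profile of the changed points. The changes move $\sum_xu(x)$ by at most $\langle u,o^*\rangle$. So, by Lemma \ref{lem:outlier}, the pair $(g^*,o^*)$ qualifies on the event used in the proof of Theorem \ref{thm:upper}. The weight $u=u_{\widehat o+o^*}$ then gives $|\Lambda_u(\widehat g-g^*)|\le2C_0h^\alpha$ on each cube of side $h$, and we conclude as in that proof.
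\end{proof}

\section{Conclusion}

For every outlier model, the minimax $L_\infty$-risk equals the forgery level up to a factor $\log^4n$. Finding a rate thus reduces to estimating the moment generating functions of linear statistics, and a minimum of weighted histograms attains it without knowing which listed model is correct.

Several questions remain. We have not optimized the power of the logarithm, and we do not claim that MWH can be computed efficiently for a general model. The estimator uses the smoothness $\alpha$; \citet{liu2019} show, for pointwise loss, that joint adaptation to smoothness and contamination is impossible already in Huber's model. Our lower bound uses an adversary that sees the inliers and may place its points anywhere within a cell. It does not cover outliers that are independent of the inliers, or restrictions at scales much finer than $n^{-1/d}$.

\appendix

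\section{Proofs}

\subsection{Proofs Related to Sections \ref{sec:mwh} and \ref{sec:upper}}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
We use the following case of the minimax theorem of \citet{fan1953}. Let $F(\pi,\nu)$ be real valued and affine in each variable on a product of convex sets. If $\pi$ ranges over a compact Hausdorff set and $F$ is continuous in $\pi$, then $\max_\pi\inf_\nu F=\inf_\nu\max_\pi F$.

Let $\pi$ range over the probability measures on $[-1,1]^{J_B}$ with the weak topology, and let $\nu$ range over the finitely supported laws on admissible vectors. Put
\[
F(\pi,\nu)=\iint\exp\bigl(\langle w,\delta_B\eins-q\rangle-\|w\|_2^2\bigr)\,\nu(dq)\,\pi(dw).
\]
No $\nu$ is the law of a forgery, and the range of $w$ is symmetric. Hence $\max_\pi F(\pi,\nu)>n$ for every $\nu$. So some $\pi$ satisfies $F(\pi,\nu)\ge n$ for all $\nu$, and in particular for point masses.
\end{proof}

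\begin{proof}[Proof of Lemma \ref{lem:outlier}]
We have $\nabla\Phi(q_o)=-\bar w_o$. Since $q_o$ minimizes $\Phi$ on a box, it equals $o$ on the coordinates where $\bar w_o>0$, and it vanishes on those where $\bar w_o<0$. Thus $\langle\bar w_o,q_o\rangle=\langle u_o,o\rangle$. Computing $\KL(\rho_o\|\pi)$ from \eqref{eq:weights} gives
\[
\log n\le\Phi(q_o)=\langle\bar w_o,\delta_B\eins-q_o\rangle-\pen(o)\le\delta_B\|u_o\|_1-\langle u_o,o\rangle-\pen(o).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Put $\sigma=L^{-1/2}$. By Markov's inequality, it suffices to show, for each sign, that
\begin{equation}\label{eq:mgf}
\E\exp\sup_o\bigl(\pm\tfrac\sigma2\zeta(u_o)-\pen(o)\bigr)\le1 .
\end{equation}
As $\OO$ is countable, monotone convergence reduces this to finitely many $o$. Let $\epsilon_i$ be independent random signs. Symmetrization with an independent copy of the sample, followed by the Cauchy--Schwarz inequality, bounds the left side by
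\[
\E\exp\max_o\Bigl(\sigma\sum_{i=1}^N\epsilon_iu_o(X_i)-\pen(o)\Bigr).
\]

This expression does not decrease when $u_o(X_i)$ is replaced by $\bar w_o(X_i)$, one index $i$ at a time. This is the contraction argument of \citet[Theorem 4.12]{ledoux1991}, and we recall it. Given reals $x_o,t_o$, put $A_\pm=\max_o(x_o\pm(t_o)_+)$ and $A'_\pm=\max_o(x_o\pm t_o)$. Then $A_+\vee A_-\le A'_+\vee A'_-$ and
\[
A_++A_-\le\max_{o,o'}\bigl(x_o+x_{o'}+|t_o-t_{o'}|\bigr)=A'_++A'_- .
\]
The exponential function is convex and increasing, so $e^{A_+}+e^{A_-}\le e^{A'_+}+e^{A'_-}$. We apply this conditionally on everything except $\epsilon_i$.

By the Donsker--Varadhan inequality,
\[
\exp\max_o\Bigl(\sigma\sum_i\epsilon_i\bar w_o(X_i)-\pen(o)\Bigr)\le\int\exp\Bigl(\sigma\sum_i\epsilon_iw(X_i)-\|w\|_2^2\Bigr)\pi(dw).
\]
For fixed $w$ we have $\E w(X_1)^2\le L\|w\|_2^2/M$. Since $\cosh t\le1+t^2$ on $[-1,1]$ and $N\le M$, it follows that $(\E\cosh(\sigma w(X_1)))^N\le\exp(\|w\|_2^2)$. The right side therefore has expectation at most $1$, which proves \eqref{eq:mgf}.
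\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
Write $h=h_B$, and let $\Gamma\ge1$ be a constant chosen below. If $\Gamma h>1$, then $\osc_B\,\phi\le4L\le4L\Gamma^\alpha\delta_B$. Otherwise take an axis-parallel box $Q$ with all sides equal to $\Gamma h$ and $B\subset Q\subset\mathcal X$. The Taylor polynomial $P$ of $\phi$ of degree $\lceil\alpha\rceil-1$ at the center of $Q$ satisfies $|\phi-P|\le C(\Gamma h)^\alpha$ on $Q$. By equivalence of norms on polynomials of this degree, $\|\nabla P\|_2\le C'\sup_Q|P|/(\Gamma h)$ on $Q$, with $C'$ independent of $\Gamma$. Hence
\[
\osc_B\,\phi\le\frac{C'\sqrt d}{\Gamma}\bigl(\|\phi\|_\infty+C(\Gamma h)^\alpha\bigr)+2C(\Gamma h)^\alpha .
\]
Take $\Gamma=1\vee2C'\sqrt d$.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:coins}}

The next proof uses the entropy functional of \citet{witsenhausen1975}. Its connection with \eqref{eq:stable} is due to \citet[Theorem 4]{anantharam2013}.

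\begin{proof}[Proof of Lemma \ref{lem:split}]
The function $G(\nu)=\kappa H(\nu)-H(\mathrm P_\nu)$ is continuous on the simplex of laws on the values of $a$, so the convex hull of its graph is compact. Among all finite mixtures $\sum_t\lambda_t\nu_t$ with $\lambda_t>0$ that equal the law of $a$, we can therefore choose one maximizing $\sum_t\lambda_tG(\nu_t)$. Let $T$ be its index, and let $Y$ have law $\mathrm Q_{\gamma a}$ given $(a,T)$. Comparison with the trivial mixture gives $\kappa I(T;a)\le I(T;Y)$. By \eqref{eq:kl},
\[
I(T;Y)\le I(a;Y)\le\E\,\KL(\mathrm Q_{\gamma a}\|\mathrm Q_{\gamma\theta\eins})\le6\gamma^2\,\E\|a-\theta\eins\|_2^2 .
\]
Since $\kappa=72\gamma^2$, this is the required bound.

To prove stability, let $\nu=\nu_t$ and $\nu'\ll\nu$. For small $\epsilon>0$ we can write $\nu=\epsilon\nu'+(1-\epsilon)\nu''$ with a law $\nu''$. By maximality, $G(\nu)\ge\epsilon G(\nu')+(1-\epsilon)G(\nu'')$, which is equivalent to
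\[
\epsilon\KL(\mathrm P_{\nu'}\|\mathrm P_\nu)+(1-\epsilon)\KL(\mathrm P_{\nu''}\|\mathrm P_\nu)\le\kappa\epsilon\KL(\nu'\|\nu)+\kappa(1-\epsilon)\KL(\nu''\|\nu).
\]
The second term on the left is nonnegative, and $\KL(\nu''\|\nu)=O(\epsilon^2)$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives \eqref{eq:stable}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:posterior}]
Let $\nu$ be the law of $a$, and let $Y$ have law $\mathrm Q_{\gamma a}$ given $a$. We realize $Z$ by independently keeping each bit of $Y$ with probability $\lambda=(1+\gamma)/2$ and flipping it otherwise. Put
\[
E=\{z:\E[a_i\mid Z=z]<(1-\eta)\E a_i\},\qquad\bar\varphi=\P(Z\in E).
\]
The expectation in the lemma is at most $\bar\varphi\,\E a_i$. It therefore suffices to derive a contradiction from the assumption that $\bar\varphi$ and $\E a_i$ are both at least $e^{-2\ell}$. Define
\[
\varphi(y)=\P(Z\in E\mid Y=y)>0,\qquad\chi(a)=\P(Z\in E\mid a)=\E[\varphi(Y)\mid a].
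\]

\textit{Step 1: a gradient bound.} Fix $y$, let $y^{(j)}$ be $y$ with bit $j$ flipped, and put $\lambda_j=\P(Z_j=y_j\mid Y=y,\,Z\in E)$. A change of measure gives
\[
\frac{\varphi(y^{(j)})}{\varphi(y)}=\lambda_j\frac{1-\lambda}{\lambda}+(1-\lambda_j)\frac{\lambda}{1-\lambda}=1-\frac{4\gamma}{1-\gamma^2}(\lambda_j-\lambda).
\]
Given $Y=y$, the law of $Z$ is a product. Conditioning it on $E$ produces a law with relative entropy $\log(1/\varphi(y))$. Relative entropy with respect to a product dominates the sum of the marginal relative entropies, so Pinsker's inequality yields $2\sum_j(\lambda_j-\lambda)^2\le\log(1/\varphi(y))$. Using $|\sqrt t-1|\le|t-1|$, we obtain
\begin{equation}\label{eq:grad}
\sum_j\Bigl(\sqrt{\varphi(y^{(j)})}-\sqrt{\varphi(y)}\Bigr)^2\le10\gamma^2\varphi(y)\log\frac1{\varphi(y)} .
\end{equation}

\textit{Step 2: $\varphi(Y)$ is close to $\chi(a)$.} Given $a$, the bits of $Y$ are independent. The Efron--Stein inequality, \eqref{eq:grad} and the concavity of $t\log(1/t)$ give
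\[
\E\,\mathrm{Var}\bigl(\sqrt{\varphi(Y)}\mid a\bigr)\le5\gamma^2\bar\varphi\log(1/\bar\varphi)\le10\gamma^2\ell\bar\varphi .
\]
Since $\E[\sqrt\varphi\mid a]\le\sqrt\chi$, we have $\E(\sqrt\varphi-\sqrt\chi)^2\le2\E\,\mathrm{Var}(\sqrt\varphi\mid a)$. Also $\E(\sqrt\varphi+\sqrt\chi)^2\le4\bar\varphi$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:close}
\frac{\E|\varphi(Y)-\chi(a)|}{2\bar\varphi}\le\gamma\sqrt{20\ell}\le5\gamma\sqrt\ell .
\end{equation}

\textit{Step 3: stability.} The laws $\nu'=(\chi/\bar\varphi)\nu$ and $\nu''=(a_i/\E a_i)\nu$ have densities at most $e^{2\ell}$ with respect to $\nu$. By \eqref{eq:stable} and Pinsker's inequality, both $\mathrm P_{\nu'}$ and $\mathrm P_{\nu''}$ are within total variation distance $\sqrt{\kappa\ell}\le9\gamma\sqrt\ell$ of $\mathrm P_\nu$.

Reweighting the joint law of $(a,Y)$ by $\varphi(Y)/\bar\varphi$ gives the $Y$-marginal $(\varphi/\bar\varphi)\mathrm P_\nu$. Reweighting it by $\chi(a)/\bar\varphi$ gives the $Y$-marginal $\mathrm P_{\nu'}$. By \eqref{eq:close}, these marginals are within distance $5\gamma\sqrt\ell$. Hence
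\[
\int(1-\varphi/\bar\varphi)_+\,d\mathrm P_\nu=\TV\bigl((\varphi/\bar\varphi)\mathrm P_\nu,\mathrm P_\nu\bigr)\le14\gamma\sqrt\ell .
\]
The integrand lies in $[0,1]$, so its integral under $\mathrm P_{\nu''}$ is at most $23\gamma\sqrt\ell\le\eta$. Therefore
\[
\frac{\E[a_i\mid Z\in E]}{\E a_i}=\int\frac{\varphi}{\bar\varphi}\,d\mathrm P_{\nu''}\ge1-\eta ,
\]
which contradicts the definition of $E$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:simulate}]
Let the target law have conditional probabilities $1/2+b_i(z_{<i})$, where $0\le b_i\le(1-\eta)s\,\E a_i$. Take $Z$ as in Lemma \ref{lem:posterior}. We construct $Z'$ one bit at a time. Once $Z'_{<i}$ is defined, put
\[
\widehat a_i=\E[a_i\mid Z'_{<i}],\qquad k_i=s\wedge\frac{b_i(Z'_{<i})}{\widehat a_i},
\]
with $k_i=s$ if $\widehat a_i=0$. Using fresh randomness, set $Z'_i=Z_i$ with probability $k_i/\gamma^2$, and otherwise let $Z'_i$ be a fair bit. Given $a$, the bit $Z_i$ is independent of $Z'_{<i}$, so
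\[
\P(Z'_i=1\mid a,Z'_{<i})=\tfrac12+k_ia_i .
\]
Thus the law of $Z'$ lies in $\mathcal S(sa)$. Averaging over $a$ gives $\P(Z'_i=1\mid Z'_{<i})=\frac12+(s\widehat a_i\wedge b_i)$.

Couple $Z'$ with the target sequence through common uniform variables. Summing over the position of the first disagreement bounds the total variation distance by
\[
\sum_i\E\bigl(b_i(Z'_{<i})-s\widehat a_i\bigr)_+\le\sum_i\E\bigl((1-\eta)\E a_i-\widehat a_i\bigr)_+ .
\]
Each $k_i$ is a function of $Z'_{<i}$ alone, so $Z'$ is conditionally independent of $a$ given $Z$. Hence $\widehat a_i=\E\bigl[\E[a_i\mid Z]\mid Z'_{<i}\bigr]$. By Jensen's inequality and Lemma \ref{lem:posterior}, the last sum is at most $pe^{-2\ell}\le e^{-\ell}$.
\end{proof}

\subsection{Proof Related to Section \ref{sec:pool}}

\begin{proof}[Proof of Lemma \ref{lem:pool}]
Let $q$ be a forgery of $B$. Taking a coordinate vector for $w$ in \eqref{eq:forgery} shows that $\P(q_j>\ell)\le e^2n^{-2}$. For large $n$, the event $\max_jq_j\le\ell$ thus has probability at least $1/2$. We condition on this event, which preserves \eqref{eq:forgery} with $2n$ in place of $n$.

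Let $k_j\le\ell$ be the number of points of $W$ in cell $j$. Given $q$, consider each cell with $q_jk_j>0$. Divide its points into $t_j=\lceil q_j\rceil\wedge k_j$ nonempty groups, each of size at most $2k_j/t_j$. Independently in each group $G$, give a uniformly chosen point the value $q_j|G|/(2\ell)$. Set all other coordinates of $a$ to zero. The values are at most $q_jk_j/(\ell t_j)\le(q_j\vee k_j)/\ell\le1$. If $q\le o$ with $o\in\OO$, the support of $a$ has at most $\lceil q_j\rceil\le o_j$ points in cell $j$. Its profile therefore lies in $\OO$.

For a point $x$ in cell $j$ we have $\E[a_x\mid q]=q_j/(2\ell)$. Given $w\in[-1,1]^W$, let $\tilde w_j$ be the sum of $w_x/(2\ell)$ over the points in cell $j$. Then $|\tilde w_j|\le1/2$, and $\|\tilde w\|_2^2\le\|w\|_2^2/(4\ell)$ by the Cauchy--Schwarz inequality. Applying \eqref{eq:strat} conditionally on $q$, and then \eqref{eq:forgery}, we obtain
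\[
\E e^{\langle w,a-\theta\eins\rangle}\le e^{\|w\|_2^2/2}\,\E e^{\langle\tilde w,q-\delta_B\eins\rangle}\le2n\,e^{\|w\|_2^2}\le e^{\ell+\|w\|_2^2}.\qedhere
\]
\end{proof}

\end{document}
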